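# Tail Index Estimation from the Kaplan–Meier Curve under Right Censorship: A Worst-Case Loss of Order log k

Claude

*Autonomous unpublished manuscript*

Kaplan–Meier and Nelson–Aalen integral estimators of a tail index use the censored extremes only through their ranks. Weighting has recently extended them to every fixed proportion of uncensored extremes. We determine how far any estimator built on this information can go. Suppose that the variable of interest is exactly Pareto above a threshold, that $k$ observations exceed it, and that on average $m$ of these are uncensored. For squared relative error truncated at one, we construct such an estimator with risk at most $1/m+K\log k/m^2$ under every continuous censoring law. In the worst case over censoring laws, the order of the second term cannot be improved, from $m=(\log k)^{1/2+\epsilon}$ up to $m$ of order $k$. Hence efficiency, uniformly over censoring laws, is possible exactly when $m\gg\log k$. Uniform consistency is possible when $m\gg\sqrt{\log k}$ and impossible when $m\ll\sqrt{\log k/\log\log k}$. The adapted Hill estimator, which uses the censored values, needs only $m\to\infty$. For fixed Pareto-type laws, with a second-order condition on the variable of interest alone, the new estimator is asymptotically normal with the same variance as the adapted Hill estimator.

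**Keywords:** Deficiency; Extreme value index; Minimax lower bound; Random censoring.

**MSC 2020:** 62G32; 62N02; 62C20.

## 1. Introduction

Large claims and long lifetimes are often recorded only up to a censoring level. Let $(X_j,C_j)$, $1\le j\le n$, be independent copies of a pair of independent positive random variables (rv's) with continuous distribution functions (cdf's) $F$ and $G$. The data are $Z_j:=\min(X_j,C_j)$, whose cdf is $H$, and $\delta_j:=\mathbb I\{X_j\le C_j\}$. With $\overline F:=1-F$, the usual heavy-tail assumption is
$$\lim_{t\to\infty}\frac{\overline F(tx)}{\overline F(t)}=x^{-1/\gamma_1},\qquad \lim_{t\to\infty}\frac{\overline G(tx)}{\overline G(t)}=x^{-1/\gamma_2},\qquad x>0,\tag{1.1}$$
where $\gamma_1,\gamma_2>0$. The limiting proportion of uncensored extremes is then $p:=\gamma_2/(\gamma_1+\gamma_2)$.

For $1\le y\le k$, let $z_{(y)}:=\log(Z_{n-y+1:n}/Z_{n-k:n})$ be the log-excess of *rank* $y$, and let $\delta_{(y)}$ be its indicator. Put $D:=\sum_{y\le k}\delta_{(y)}$ and $\widehat p_k:=D/k$. Einmahl et al. (2008) studied the adapted Hill estimator
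$$\widehat\gamma^{(EFG)}_{1,k}:=\frac1D\sum_{y=1}^k z_{(y)}.$$
Worms and Worms (2014) integrated against the Kaplan–Meier estimator instead, and Meraghni et al. (2025) against the Nelson–Aalen estimator. The Gaussian theory of these two integrals assumes $p>1/2$. Related estimators were studied by Beirlant et al. (2019), Bladt and Rodionov (2023) and Guesmia et al. (2025).

To reach every $p\in(0,1)$, Necir et al. (2025) proposed
$$\widehat\gamma^{(NA)}_{1,k}(\beta):=\Big(\frac\beta{\widehat p_k}\Big)^2\sum_{y=1}^k\frac{\delta_{(y)}}y\exp\Big(-\frac\beta{\widehat p_k}\sum_{j=y+1}^k\frac{\delta_{(j)}}j\Big)z_{(y)},\qquad\beta>1,$$
and its Kaplan–Meier analogue. In the notation of Theorem 2.4 below, their limit law is
$$\mathcal N\Big(\frac{\lambda\beta}{\beta-p\tau_1},\ \frac{\beta^2}{2\beta-1}\,\frac{\gamma_1^2}p\Big).\tag{1.2}$$
Necir et al. (2026) treat a truncated version, and note that their theory does not cover $p\to0$. This raises two questions. How much censoring can this approach withstand, whatever the weights? And how accurate can it be?

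Above the threshold, the Kaplan–Meier and Nelson–Aalen curves are both equivalent to the list
$$\mathcal K:=\{(z_{(y)},y):\delta_{(y)}=1\}.$$
We call an estimator **curve-based** if it is a measurable function of $\mathcal K$ and of the $\lfloor k^{1/4}\rfloor$ largest log-excesses. The largest values are included to allow for the various ways of ending the curve. The class contains all the integral estimators above, including those whose weights, kernels or bias corrections are chosen from the curve. It does not contain $\widehat\gamma^{(EFG)}_{1,k}$.

We now define the estimator that attains our bounds. Let $\kappa_y$ be the largest uncensored rank not exceeding $y$, with $\kappa_y:=0$ if there is none. Put $\phi_y:=\kappa_y/y$ and $\phi_0:=0$. Set
$$\widetilde\gamma_{1,k}:=\frac T{1+S},\qquad T:=\sum_{y=1}^k\delta_{(y)}(y-\kappa_{y-1})z_{(y)},\qquad S:=\sum_{y=1}^k\delta_{(y)}\phi_{y-1}.\tag{1.3}$$
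This is a function of $\mathcal K$ alone. The numerator is the sum of the log-excesses after each has been rounded down to the nearest uncensored one, or to zero. The denominator compensates for the rounding. Without censoring, (1.3) is Hill's estimator.

Two other lines of work are related. Guyot et al. (2012) gave an algorithm for reconstructing survival data approximately from a Kaplan–Meier curve. Motwani et al. (2007) and Beretta and Tětek (2021) studied the estimation of a sum of $N$ weights from samples drawn proportionally to the weights. There the birthday paradox leads to a sample complexity of order $\sqrt N$. The same mechanism explains our $\sqrt{\log k}$, with the dyadic levels of the risk set as the items, and the proof of Theorem 2.2(ii) adapts that idea. Here the positions of the jumps carry further information, and the bound of exact order needs a different construction. We know of no earlier bound of this kind on the loss from reducing censored data to $\mathcal K$.

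Section 2 states the results and Section 3 proves them. Auxiliary propositions are collected in Section 4.

## 2. Main results

Given $Z_{n-k:n}=t$, the $k$ exceedances, taken in random order, form a censored sample
$$z_i=\min(x_i,c_i),\qquad\delta_i=\mathbb I\{x_i\le c_i\},\qquad 1\le i\le k.$$
Here $x_i$ and $c_i$ are independent, with survival functions $\overline F(te^x)/\overline F(t)$ and $\overline Q(x):=\overline G(te^x)/\overline G(t)$.

The first three theorems concern this conditional experiment when $F$ is exactly Pareto above $t$. Thus a **model** is a pair $(\gamma_1,Q)$, where the $x_i$ are exponential with mean $\gamma_1$ and $Q$ is any continuous cdf on $(0,\infty)$. We write
$$m:=k\,\mathbf P(\delta_1=1),\qquad R(\widehat\gamma):=\mathbf E\min\{1,(\widehat\gamma/\gamma_1-1)^2\}.$$
If $G$ is also Pareto, then $m=kp$.

**Theorem 2.1.** *There is an absolute constant $K$ such that, for every $k\ge2$ and every model,*
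$$R(\widetilde\gamma_{1,k})\le\frac1m+K\frac{\log k}{m^2}.\tag{2.1}$$

For comparison, the same proof gives $R(\widehat\gamma^{(EFG)}_{1,k})\le1/m+K/m^2$, and $1/m$ is the Cramér–Rao bound for the full data. The next result shows that curve-based estimators cannot avoid the logarithm.

**Theorem 2.2.** *(i) For each $\epsilon>0$ there are positive constants $\theta,K,k_0$ with the following property. Let $k\ge k_0$ and $(\log k)^{1/2+\epsilon}\le M\le k/2$. For every curve-based estimator $\widehat\gamma$, there is a model with $M\le m\le KM$ in which*
$$R(\widehat\gamma)\ge\frac1m+\theta\frac{\log k}{m^2}.\tag{2.2}$$

*(ii) If $M=o\big(\sqrt{\log k/\log\log k}\big)$, then every sequence of curve-based estimators satisfies*
$$\liminf_{k\to\infty}\ \sup_{(\gamma_1,Q):\,m\ge M}R(\widehat\gamma)\ge\frac1{10}.$$

*In both parts it is enough to consider $\gamma_1\in[1,2]$ and Pareto-type censoring with any prescribed index $\gamma_2$.*

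The loss also occurs when the censoring proportion is essentially fixed and the censoring tail is almost exactly Pareto.

**Theorem 2.3.** *Let $0<p<1$, $\gamma_2:=p/(1-p)$ and $0<\epsilon\le1/10$. There are $\theta>0$ and $k_0$, depending only on $p$ and $\epsilon$, such that for $k\ge k_0$ every curve-based estimator satisfies (2.2) in some model with*
$$1\le\gamma_1\le1+\epsilon\qquad\text{and}\qquad\sup_{x>0}\big|\log\overline Q(x)+x/\gamma_2\big|\le\epsilon.$$

Finally, we return to fixed Pareto-type laws. The second-order condition on $F$ is
$$\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma_1}}{A_1(t)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\qquad x>0.\tag{2.3}$$
Here $\tau_1\le0$, the function $A_1$ tends to zero with ultimately constant sign, and $|A_1|$ is regularly varying. The case $\tau_1=0$ is read by continuity. Let $h$ be the $(1-k/n)$-quantile of $H$.

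**Theorem 2.4.** *Assume (1.1), $k\to\infty$ and $k/n\to0$. Then $\widetilde\gamma_{1,k}\to\gamma_1$ in probability. If also (2.3) holds and $\sqrt kA_1(h)\to\lambda\in\mathbb R$, then*
$$\sqrt k(\widetilde\gamma_{1,k}-\gamma_1)\xrightarrow{\mathcal D}\mathcal N\Big(\frac\lambda{1-p\tau_1},\frac{\gamma_1^2}p\Big).$$

**Remark 2.1.** Let $M=M_k\le k/2$. Some curve-based estimator satisfies $\limsup_k\sup_{m\ge M}mR\le1$ **if and only if** $M/\log k\to\infty$. Sufficiency is (2.1). For necessity, suppose $M\le K'\log k$ along a subsequence, and apply Theorem 2.2(i) at the level $K'\log k$. By (2.1), uniform consistency holds as soon as $M/\sqrt{\log k}\to\infty$.

**Remark 2.2.** For $d\ll m$ we have $1/m+d/m^2\approx1/(m-d)$. So when $m\gg\log k$, keeping only the curve costs, at worst, of order $\log k$ uncensored extremes. This is a deficiency in the sense of Hodges and Lehmann (1970). When $(\log k)^{1/2+\epsilon}\le m\ll\log k$, the rate itself changes, from $m^{-1/2}$ to $\sqrt{\log k}/m$.

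**Remark 2.3.** The limit in Theorem 2.4 is that of the adapted Hill estimator. Its variance is smaller than that in (1.2), and its absolute bias is no larger. For $\beta$ near one these gains are slight, and the main difference is uniformity in the censoring law. For example, let $x_i$ be exponential and let all $c_i$ equal one policy limit, which leaves a proportion $p$ uncensored. Uniform consistency of the Nelson–Aalen estimator up to that limit gives
$$\widehat\gamma^{(NA)}_{1,k}(\beta)\xrightarrow{\mathbf P}\gamma_1\{1-(1+u)e^{-u}\},\qquad u=-\beta p^{-1}\log(1-p).$$
The same holds if the limit is spread over an interval of length $k^{-10}$, and then (2.1) applies to $\widetilde\gamma_{1,k}$.

## 3. Proofs

Put $L:=1+\log k$. The letter $K$ denotes constants that may change from line to line. In the lower bounds they may depend on $\epsilon$. Let $\Lambda$ be the cumulative hazard of $x_1$, and let $z_i^*$ be the largest uncensored value not exceeding $z_i$, or zero if there is none. Then $T=\sum_iz_i^*$. Define $N$ and $W$ by
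$$N:=\sum_{i=1}^k\{\delta_i-\Lambda(z_i)\},\qquad 1+S-\sum_{i=1}^k\Lambda(z_i^*)=N+W.\tag{3.1}$$

For the lower bounds we write $c_i=q(U_i)$, where $q$ is nonincreasing and the *labels* $U_i$ are independent uniform rv's on $(0,1)$. Let $\mathcal U$ be the set of labels of the censored observations. We prove the bounds for all functions of $(\mathcal K,\mathcal U)$, using censoring laws with atoms. Proposition 4.2 transfers them to curve-based estimators and continuous laws. Its error $O(k^{-8})$ is negligible compared with $\log k/m^2$.

### 3.1. Proof of Theorem 2.1

Here $\Lambda(x)=x/\gamma_1$, so
$$1-\widetilde\gamma_{1,k}/\gamma_1=(N+W)/(1+S).$$

Suppose first that $m<4L$, and put $s:=\mathbf ES$. Chebyshev's inequality and Proposition 4.1(iii)–(iv) give
$$R\le\frac{4\operatorname{Var}S+4\mathbf E(N+W)^2}{(1+s)^2}\le\frac K{1+s}\le\frac{KL}{m^2}.$$

Now let $m\ge4L$. Put $u:=(D-L-m)/m$ and $g:=(1+u)^{-2}\mathbb I\{u\ge-3/4\}$. Then
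$$g\le16,\qquad|g-1|\le K|u|,\qquad g\le1-2u+Ku^2.$$
By Proposition 4.1(i), $1+S\ge m(1+u)$. Also $\mathbf P(u<-3/4)\le\mathbf P(D<m/2)\le e^{-m/8}$. Therefore
$$m^2R\le K+\mathbf E[N^2(1-2u+Ku^2)]+2\mathbf E[NW]+K\mathbf E|NWu|+16\mathbf EW^2.\tag{3.2}$$

Both $N$ and $D-m$ are sums of independent centred terms. We have $\mathbf EN^2=m$ and
$$\mathbf E[N^2(D-m)]=k\,\mathbf E[(\delta_1-z_1/\gamma_1)^2(\delta_1-m/k)]\ge-m.$$
Hence $-2\mathbf E[N^2u]\le2+2L$. Since $x^3$ increases and $\overline Q$ decreases,
$$\mathbf E(z_1/\gamma_1)^4=4\mathbf E[(x_1/\gamma_1)^3\overline Q(x_1)]\le24\,\mathbf E\overline Q(x_1)=24m/k.$$
It follows that $\|N\|_4\le K\sqrt m$. Moreover $\|u\|_4\le K(m^{-1/2}+L/m)\le K\sqrt{L/m}$. By Hölder's inequality and Proposition 4.1(ii), the right side of (3.2) is at most $m+KL$. This proves (2.1).

For the adapted Hill estimator, $1-\widehat\gamma^{(EFG)}_{1,k}/\gamma_1=N/D$. The same computation, with $W=0$ and $u=(D-m)/m$, gives $m^2R\le m+K$. ∎

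### 3.2. Proof of Theorem 2.2

For (i) we distinguish two cases, according to a small constant $\theta_0\in(0,1/2]$ fixed in the second.

**Case 1: $M\ge\theta_0\log k$.** Apply Proposition 4.4 with $\eta=1/10$ and
$$J=\lfloor\theta_0\log k\rfloor,\qquad v_j=2^{-j},\qquad a_0=2M/k,\qquad a_j-a_{j-1}=16\cdot2^j/k,$$
taking $q=a_J$ on $(0,v_J]$. For large $k$ we have $2^J\le\sqrt k$ and $a_J\le2$. Thus $kv_je^{-a_j/\gamma_1}\ge k2^{-j}/8$, which gives condition (a). Next,
$$M\le k(1-e^{-a_0/\gamma_1})\le m\le k\,\mathbf Ec_1\le2M+32J\le34M.$$
Up to a constant, $m$ is a sum of $J$ independent terms, each with range at most $16$. So condition (b) holds with $K_0=64$, and (2.2) follows.

**Case 2: $M<\theta_0\log k$.** We work in the Poisson experiment of Proposition 4.5. We construct a prior on the depths, depending on $\gamma_1$, under which almost all the information comes from close pairs of jumps. Put
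$$\alpha:=\min\Big(\frac\epsilon2,\frac1{10}\Big),\qquad\omega:=2^{-\alpha},\qquad K_1:=\frac{32e}{(1-\omega)^2},$$
$$w:=\frac{K_1M}{\log k},\qquad B:=\lceil2\log_2(1/w)\rceil,\qquad\eta:=\frac{(1-\omega)^2\omega^{2B}}{16}.$$
Take $\theta_0$ so small that $w<1$ and $2Bw\le1$. Since $w\ge(\log k)^{-1/2}$, we have $B=O(\log\log k)$. Also $\omega^{-B}\le2w^{-2\alpha}$. Throughout, $\gamma_1\in[1,1+\eta]$ and $\partial:=\partial/\partial\gamma_1$.

*Step 1: an auxiliary law.* For $0\le j\le B$ define
$$P_j^0:=\prod_{i=1}^j\{\omega+(1-\omega)\omega^i\},\qquad P_j:=1-\gamma_1(1-P_j^0).$$
Let $\pi_0:=1$ and $\pi_j:=P_j/P_{j-1}$. We have $P_j\ge\omega^j/2$ and $|\partial P_j|\le1$. Hence $0<\pi_j\le1$ and $|\partial\log\pi_j|\le4\omega^{-j}$.

For $j<B$, the difference $\pi_j-\pi_{j+1}$ equals $(1-\omega)^2\omega^j$ at $\gamma_1=1$. Its derivative is at most $8\omega^{-j-1}$ in absolute value. By the choice of $\eta$, it never falls below half its initial value.

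There is therefore an rv $\xi$ on $\{0,\dots,B\}$ with $\mathbf P(\xi\ge j)=\pi_j$. For $j<B$, every atom $i$ of $\min(\xi,j+1)$ satisfies
$$|\partial\log\mathbf P(\min(\xi,j+1)=i)|\le K\omega^{-2j}.\tag{3.3}$$

*Step 2: one block of $2B$ cells.* Under a law $\mathbf P_0$, let $\xi_1,\dots,\xi_{3B}$ be independent copies of $\xi$. For $1\le s\le2B$ set
$$u_s:=\min_{0\le i\le B}(\xi_{s+i}+i),\qquad d_s:=\max(u_s,B-s).$$
Then $0\le d_s\le B$, $d_{s+1}\ge d_s-1$ and $d_1\ge B-1$. So blocks can be concatenated into an admissible sequence of depths.

We have $\mathbf P_0(u_s\ge j)=\pi_1\cdots\pi_j=P_j$, and hence
$$\mathbf P_0(u_s=j)=\gamma_1(P_j^0-P_{j+1}^0),\qquad j<B.\tag{3.4}$$
The event in (3.4) depends only on the variables $\min(\xi_{s+i},j+1)$, $0\le i\le j$.

Let $\mu_*:=\sum_{s\le2B}w2^{-d_s}/\gamma_1\le1$ be the total Poisson mean of the block. As the prior we take the tilted law $e^{\mu_*}d\mathbf P_0/\mathbf E_0e^{\mu_*}$. We use $\ell:=\lfloor\log_2k/(8B)\rfloor$ independent blocks. For large $k$, the number $r=2B\ell$ of cells lies between $\frac14\log k$ and $\frac14\log_2k$.

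*Step 3: the information in a block.* Reveal $u_s$, and not only $d_s$, in every occupied cell. This can only help the statistician. The tilt cancels the factor $e^{-\mu_*}$ in the Poisson likelihood. So an outcome with counts $\Pi_s$ and revealed values $j_s$ has probability
$$\frac{\mathbf P_0(u_s=j_s\text{ for all occupied }s)}{\mathbf E_0e^{\mu_*}}\prod_{s\text{ occupied}}\frac{(w2^{-d_s}/\gamma_1)^{\Pi_s}}{\Pi_s!}.$$
Put $\Pi:=\sum_s\Pi_s$. Up to a nonrandom term, the score for $\log\gamma_1$ is
$$\sigma:=-\Pi+\gamma_1\partial\log\mathbf P_0(u_s=j_s\text{ for all occupied }s).$$
The information is therefore $\operatorname{Var}\sigma\le\mathbf E\sigma^2$. We split the outcomes into three groups.

- *Either $\Pi\ge3$, or some revealed value equals $B$.* By (3.3), always $|\sigma|\le\Pi+KBw^{-4\alpha}$. Given the depths, $\mathbf E[\Pi^2;\Pi\ge3]\le K(Bw)^3$. A cell with $u_s=B$ is occupied with total probability at most $2Bw2^{-B}\le2Bw^3$. These outcomes contribute at most $KB^5w^{3-8\alpha}\le Kw^2$.

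- *All revealed values are below $B$, and either $\Pi\le1$, or $\Pi=2$ with occupied cells $s<s'$ such that $s'-s>j_s$.* In the last case the events $\{u_s=j_s\}$ and $\{u_{s'}=j_{s'}\}$ are independent under $\mathbf P_0$. By (3.4), the probability inside $\sigma$ is proportional to $\gamma_1^\Pi$ in every case. Thus $\sigma=0$.

- *There are exactly two points, in cells $s\le s'$, with values $j,j'<B$ and $s'-s\le j$.* Such an outcome has probability at most $w^22^{-j-j'}$. By (3.3), $|\sigma|\le K(1+j+j')\omega^{-2(j+j')}$. These outcomes contribute at most
$$KBw^2\sum_{j,j'\ge0}(1+j+j')^3\,2^{-(1-4\alpha)(j+j')}\le KBw^2.$$

Summing over the blocks, the information is at most $Kw^2\log k\le KM^2/\log k$.

*Step 4: conclusion.* We also have
$$\eta^{-2}\le Kw^{-8\alpha}\le K(\log k)^{2\epsilon}\le KM^2/\log k.$$
By Proposition 4.3, for some $\gamma_1$ the risk averaged over the prior is at least $\theta_1\log k/M^2$. The constant $\theta_1>0$ depends only on $\epsilon$.

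The total Poisson mean $\mu$ is at most $rw\le K_1M$. The tilting density is at least $1/e$, and (3.4) with $j=0$ applies to the last $B$ cells of each block, where $d_s=u_s$. Hence
$$\mathbf E\mu\ge e^{-1}(1-\omega)^2wr/2\ge4M.$$
Since $\mu$ is a sum of independent terms in $[0,1]$, Chebyshev's inequality gives $\mathbf P(\mu<2M)\le1/M$.

By Proposition 4.5, some member of the family therefore has $M\le m\le K_1M$ and
$$R\ge\theta_1\frac{\log k}{M^2}-\frac1M-O(k^{-1/4}).$$
Choose $\theta_0\le\theta_1/8$. For large $k$ the right side is at least $1/M+\theta_1\log k/(2M^2)$. Since $m\ge M$, this proves (i).

**Proof of (ii).** Increasing $M$ shrinks the class of models, so we may assume $M\to\infty$. In Proposition 4.5 take $\ell$ blocks of $B$ cells, where now
$$B:=\lceil\log_2\log k\rceil,\qquad\ell:=\lfloor\log_2k/(4B)\rfloor,\qquad w:=8M/\ell.$$
For $\gamma_1\in\{1,2\}$, each block independently receives the depths $d_s=B-s$, $1\le s\le B$, with probability $\gamma_1/2$. Otherwise all its depths equal $B$. As above, $\mathbf E\mu\ge4M$, and $m\ge M$ with prior probability at least $1-1/M$.

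Under either value of $\gamma_1$, a block shows exactly one point, in cell $s$ and with depth $B-s$, with probability $\frac12w2^{s-B}(1+O(w))$. All other nonempty outcomes together have probability $O(w^2+Bw2^{-B})$. The total variation distance between the two mixtures is therefore
$$O(\ell w^2+\ell Bw2^{-B})=O\Big(\frac{M^2\log\log k}{\log k}\Big)=o(1).$$
For any real estimate, the losses at $\gamma_1=1$ and $\gamma_1=2$ add up to at least $1/5$. So one of the two average risks is at least $1/10-o(1)$. ∎

### 3.3. Proof of Theorem 2.3

Apply Proposition 4.4 with $\eta=\epsilon$ and
$$v_j=k^{-0.55(1-p)}e^{-j\epsilon/2},\qquad a_j=-\gamma_2\log v_j,\qquad J=\lfloor0.2(1-p)\epsilon^{-1}\log k\rfloor.$$
Outside $(v_J,v_0]$ take $q(v)=-\gamma_2\log v$. Since $1+\gamma_2=1/(1-p)$ and $1\le\gamma_1\le1.1$,
$$k^{0.35}\le kv_je^{-a_j/\gamma_1}=kv_j^{1+\gamma_2/\gamma_1}\le k^{0.5},\qquad0\le j\le J.$$
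The differences $a_j-a_{j-1}$ are constant, so (a) holds for large $k$.

Compared with exact Pareto censoring, $\delta_i$ can change only if $U_i\le v_0$ and $x_i>a_0$. Hence $|m-k\gamma_2/(\gamma_1+\gamma_2)|\le\sqrt k$, and (b) holds with $M=kp/2$ and $K_0=2/p$.

Finally, $|q(v)+\gamma_2\log v|\le\gamma_2\epsilon/2$ for all $v$. After the smoothing of Proposition 4.2, with $\gamma_0=0$, this is at most $\gamma_2\epsilon$. That gives the stated bound on $\overline Q$. ∎

### 3.4. Proof of Theorem 2.4

Since $Z_{n-k:n}/h\to1$ in probability, we may condition on $Z_{n-k:n}=t$ and treat a nonrandom sequence $t\sim h$. Put $b(x):=x/\gamma_1-\Lambda(x)$. By (3.1),
$$\frac{\widetilde\gamma_{1,k}}{\gamma_1}-1=\frac{-N-W+\sum_ib(z_i^*)}{1+S}.\tag{3.5}$$
By (1.1), $(x_1,c_1)$ converges in law to a pair of independent exponential rv's with means $\gamma_1$ and $\gamma_2$. Thus $m/k\to p$. Proposition 4.1 gives $(1+S)/k\to p$ in probability and $W=o_{\mathbf P}(\sqrt k)$. The summands of $N$ have variance $m/k$ and bounded fourth moments, so $N/\sqrt k\to\mathcal N(0,p)$ in law.

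Potter's bounds give, for each small $\varepsilon>0$ and all large $n$,
$$|b(x)|\le\varepsilon(1+x)\ \ (x\ge0),\qquad\mathbf Ee^{\varepsilon z_1}\le K.$$
Since $z_i^*\le z_i$, consistency follows from (3.5). In particular, $T/k\to p\gamma_1$. The mean of the $z_i$ has the same limit, so
$$k^{-1}\sum_i|z_i-z_i^*|\xrightarrow{\mathbf P}0.\tag{3.6}$$

Now assume (2.3), and put $\Psi(x):=(e^{\tau_1x/\gamma_1}-1)/(\tau_1\gamma_1)$. Apply the uniform inequality for extended regular variation (de Haan and Ferreira, 2006, Theorem B.2.18) to $\log(t^{1/\gamma_1}\overline F(t))$. For every $\varepsilon>0$ and all large $n$, it gives
$$|b(x)/A_1(t)-\Psi(x)|\le\varepsilon e^{\varepsilon x},\qquad x\ge0.$$
The function $\Psi$ is Lipschitz on $[0,\infty)$. By (3.6) and the law of large numbers,
$$\frac1{kA_1(t)}\sum_ib(z_i^*)\xrightarrow{\mathbf P}\int_0^\infty\Psi(p\gamma_1x)e^{-x}dx=\frac p{\gamma_1(1-p\tau_1)}.$$
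Insert this in (3.5) and use $A_1(t)\sim A_1(h)$. ∎

## Conclusion

For Pareto excesses under unknown censoring:

- The best worst-case risk of a curve-based estimator is $1/m$ plus a term of exact order $\log k/m^2$, provided $m\ge(\log k)^{1/2+\epsilon}$. The estimator (1.3) attains it.
- Uniform efficiency extends to uncensored proportions much larger than $(\log k)/k$, and no choice of weights takes it further.
- The threshold for uniform consistency is $m\approx\sqrt{\log k}$, up to a factor $\sqrt{\log\log k}$. We have not closed this gap, nor identified the best constant in the second term.
- The least favourable censoring laws depend on $k$. The lower bounds do not assert a logarithmic loss at each fixed pair $(F,G)$.

## 4. Appendix A

**Proposition 4.1.** *Let $k\ge2$, let $\Lambda$ be finite and continuous, and let $Q$ be continuous. Put $s:=\mathbf ES$. With an absolute constant $K$:*

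1. *(i) $D-L\le S\le D$;*
2. *(ii) $\mathbf EW^2\le KL$ and $\mathbf E[NW]\le KL$;*
3. *(iii) $\mathbf E(N+W)^2+\operatorname{Var}S\le K(1+s)$;*
4. *(iv) $m^2/(m+L)\le K(1+s)$.*

*Proof.* We have
$$0\le1-\phi_{y-1}\le\frac{y-\kappa_{y-1}}y\le\sum_{\kappa_{y-1}<j\le y}\frac1j.$$
These ranges of $j$ are disjoint for distinct uncensored ranks $y$. This proves (i).

*Step 1: deleting one observation.* If $\kappa_y\ge1$, put $\kappa_y':=\kappa_{\kappa_y-1}$ and $g_y:=\kappa_y-\kappa'_y$. Otherwise put $g_y:=0$. Let $\phi_y^{(j)}$ be the value of $\phi_{y-1}$ after deletion of rank $j\le y$. It is zero if $y=1$ or $\kappa_y=0$. In all other cases,
$$(y-1)\phi_y^{(j)}=\begin{cases}\kappa_y,&j>\kappa_y,\\ \kappa_y',&j=\kappa_y,\\ \kappa_y-1,&j<\kappa_y.\end{cases}\tag{4.1}$$
In those cases, summing (4.1) gives $\kappa_y-\sum_j\phi_y^{(j)}=(g_y-1)/(y-1)$. Also, $|\phi_y-\phi_y^{(j)}|$ is at most $g_y/y$ for $j=\kappa_y$, and at most $1/(y-1)$ otherwise. Consequently, in every case,
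$$0\le\rho_y:=\kappa_y-\sum_{j\le y}\phi_y^{(j)}\le\frac{g_y}y,\qquad\sum_{j\le y}(\phi_y-\phi_y^{(j)})^2\le\frac{3g_y}y.\tag{4.2}$$

*Step 2: a centred representation.* Put $Y(x):=\#\{i:z_i\ge x\}$. Let $f_i(x)$ be the value of $\phi_{Y(x)}$ computed from the sample without observation $i$. Let $f_{ij}(x)$ be its value without $i$ and $j$. Define
$$N_i(x):=\delta_i\mathbb I\{z_i\le x\}-\Lambda(z_i\wedge x),\qquad\Phi_i:=\int f_i\,dN_i,\qquad V_i:=\int(1-f_i)\,dN_i.$$
Each $N_i$ is a counting process martingale. If a bounded function $f$ depends only on the other observations, then $\int f\,dN_i$ is centred given those observations. Its second moment is $\mathbf E[\delta_if(z_i)^2]$.

Put $\Phi:=\sum_i\Phi_i$ and $V:=\sum_iV_i=N-\Phi$. Let $\rho:=\int\rho_{Y(x)}\,d\Lambda(x)$, with $\rho_0:=0$. Since $\sum_i\delta_if_i(z_i)=S$ and $\#\{i:z_i^*\ge x\}=\kappa_{Y(x)}$ for $x>0$, we have $\Phi=S-\sum_i\Lambda(z_i^*)+\rho$. Thus
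$$N+W=1+\Phi-\rho,\qquad W=1-V-\rho.\tag{4.3}$$

The diagonal terms satisfy $\sum_i\mathbf E\Phi_i^2\le s$ and $\sum_i\mathbf EV_i^2\le\mathbf E(D-S)\le L$. For $i\ne j$, put $\Delta_{ij}:=\int(f_i-f_{ij})\,dN_i$. Conditional centring, first in observation $j$ and then in observation $i$, gives
$$\mathbf E[\Phi_i\Phi_j]=\mathbf E[V_iV_j]=\mathbf E[\Delta_{ij}\Delta_{ji}].$$
By (4.2), the sum of these cross terms is at most
$$\sum_{i\ne j}\mathbf E\Delta_{ij}^2\le3\,\mathbf E\sum_{y=1}^{k-1}\delta_{(y+1)}\frac{g_y}y\le3\min(s,L).$$
The last step uses $g_y/y\le\phi_y$, and also $g_y/y\le\sum_{\kappa_y'<j\le\kappa_y}1/j$ with disjoint ranges. Hence
$$\mathbf E\Phi^2\le4s,\qquad\mathbf EV^2\le4L,\qquad\mathbf E[NV]=\sum_i\mathbf E[N_i(\infty)V_i]=\mathbf E(D-S)\ge0.\tag{4.4}$$

*Step 3: the remainder $\rho$.* Write $\rho=\sum_{l\ge0}\rho^{[l]}$, where $\rho^{[l]}$ is the integral over $\{2^l\le Y<2^{l+1}\}$. Put $z_{(k+1)}:=0$. Let $E_y$ be the integral of $Y\,d\Lambda$ from $z_{(y+1)}$ to the next larger uncensored value, or to $z_{(1)}$ if there is none. This is the increment of a continuous compensator from a stopping time to the next jump. Therefore $\mathbf P(E_y>u)\le e^{-u}$.

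Divide the ranks in $[2^l,2^{l+1})$ into runs on which $\kappa_y$ is constant. Over a run, $\int Y\,d\Lambda$ is at most one of the $E_y$. The values of $g_y$ for the different runs add up to at most $2^{l+1}$. Since $\rho_y\le4^{-l}g_y\,y$,
$$\rho^{[l]}\le2^{1-l}\max_{2^l\le y<2^{l+1}}E_y,\qquad\|\rho^{[l]}\|_2\le K(l+1)2^{-l}.\tag{4.5}$$
In particular, $\|\rho\|_2\le K$.

Let $\mathcal F_y$ be generated by the $y\le k$ largest observations and their indicators. Put $\overline Y(x):=k\mathbf P(z_1>x)$ and $\chi:=\overline Y(z_{(y)})/k$. Then $\chi$ is distributed as the $y$-th smallest of $k$ uniform rv's. The martingale property gives $\mathbf E[N_1(\infty);z_1<x]=\Lambda(x)\mathbf P(z_1>x)$. Hence
$$\mathbf E[N\mid\mathcal F_y]=\sum_{j<y}\{\delta_{(j)}-\Lambda(z_{(j)})+\Lambda(z_{(y)})\}+\delta_{(y)}+\Lambda(z_{(y)})\frac{k\chi-y}{1-\chi}.$$
Given $z_{(y)}$, the first sum is centred with variance at most $y$. Moreover,
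$$\Lambda(z_{(y)})\le-\log\chi\le(1-\chi)(1-\log\chi),\qquad\|1-\log\chi\|_4\le KL,\qquad\|k\chi-y\|_4\le K\sqrt y.$$
So $\|\mathbf E[N\mid\mathcal F_y]\|_2\le KL\sqrt y$. Now $\rho^{[l]}$ is $\mathcal F_y$-measurable for $y=\min(k,2^{l+1})$. By (4.5),
$$|\mathbf E[N\rho]|\le KL\sum_{l\ge0}(l+1)2^{-l/2}\le KL.$$
Together with (4.3) and (4.4), this proves (ii) and the bound on $\mathbf E(N+W)^2$.

*Step 4: the variance of $S$.* Let $S^{(j)}$ be the value of $S$ after deletion of rank $j$. The deletion removes the term $\delta_{(j)}\phi_{j-1}$. It also changes the terms $\phi_y$ with $y\ge j$ and $\delta_{(y+1)}=1$. By (4.1):

- At most one of these terms has $\kappa_y=j$, and it changes by at most $\phi_y$.
- At most one has $\kappa_y<j$, and it changes by at most $2/j$.
- Each term with $\kappa_y>j$ changes by $\frac{y-\kappa_y}{y(y-1)}\le\sum_{\kappa_y<i\le y}\frac1{i(i-1)}$. These changes add up to at most $1/j$.

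Thus $|S-S^{(j)}|$ is at most $3/j$ plus two terms of $S$, and each term of $S$ occurs for at most two values of $j$. The inequality of Efron and Stein (1981) gives
$$\operatorname{Var}S\le\mathbf E\sum_j(S-S^{(j)})^2\le K(1+s).$$
This completes (iii).

*Step 5: the mean of $S$.* We have $m=\int\overline Y\,d\Lambda$, and the set $\{\overline Y\le1\}$ contributes at most one. Divide the rest into at most $2L$ intervals $(a,b]$ with $\overline Y(b)\ge\overline Y(a)/2$. Let $m_l$ denote their contributions to $m$.

For $x\in(a,b]$ put $u:=\int_x^b\overline Y\,d\Lambda$. If $[x,b]$ contains an uncensored value, then $\kappa_{Y(x)}\ge\#\{i:z_i>b\}$. Therefore
$$\mathbf E\kappa_{Y(x)}\ge\overline Y(b)\{1-(1-u/k)^{k-1}\}\ge\frac{\overline Y(x)}2\cdot\frac u{2+u}.$$
Integration and the Cauchy–Schwarz inequality give
$$s+\mathbf E\rho=\mathbf E\int\kappa_{Y(x)}\,d\Lambda(x)\ge\sum_l\frac{m_l^2}{4(2+m_l)}\ge\frac{(m-1)_+^2}{4(4L+m)}.$$
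Since $\mathbf E\rho\le K$, (iv) follows. ∎

**Proposition 4.2.** *Consider a family of pairs $(\gamma_1,q)$ with $\gamma_1\in[1,2]$. Suppose that all the functions $q$ agree on some interval $(0,v_*]$, and that $kv_*e^{-q(v_*)/\gamma_1}\ge k^{1/3}$ throughout the family. For $\gamma_0\ge0$ put*
$$q^\sharp(v):=q(v)+k^{-10}(1-v)+\gamma_0\log^+(k^{-10}/v).$$
*Then $q^\sharp(U_1)$ has a continuous cdf, and replacing $q$ by $q^\sharp$ increases $m$ by $O(k^{-9})$. For each curve-based estimator there is a function of $(\mathcal K,\mathcal U)$ whose risk under $(\gamma_1,q)$ is within $O(k^{-8})$ of the estimator's risk under $(\gamma_1,q^\sharp)$, uniformly over the family. If $q$ is bounded and $\gamma_0>0$, then $\exp q^\sharp(U_1)$ is of Pareto type with index $\gamma_0$.*

*Proof.* The function $q^\sharp$ is strictly decreasing, which gives continuity. The claims on $m$ and on the tail follow from its formula.

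Use the same $(x_i,U_i)$ in both experiments. The two versions of $(\mathcal K,\mathcal U)$ agree unless some $U_i<k^{-10}$, or some $x_i$ lies in an interval $[q(U_j),q(U_j)+k^{-10}]$. This has probability $O(k^{-8})$.

Under $q^\sharp$, every observation exceeding $q^\sharp(v_*)$ is either uncensored or has a label below $v_*$. It can therefore be read from $(\mathcal K,\mathcal U)$. The number of such observations is binomial with mean at least $k^{1/3}/2$. By Chernoff's bound, it exceeds $k^{1/4}$ with probability $1-O(k^{-8})$. On that event the estimator can be computed from $(\mathcal K,\mathcal U)$. ∎

The next statement is a form of the van Trees inequality; see Gill and Levit (1995).

**Proposition 4.3.** *Let $0<\eta\le1$. Let $f_\gamma$, $\gamma\in[1,1+\eta]$, be densities that are smooth in $\gamma$, with centred scores $\sigma_\gamma:=\gamma\,\partial_\gamma\log f_\gamma$ and information $I(\gamma):=\mathbf E_\gamma\sigma_\gamma^2$. The risk $\overline R(\gamma)$ of any estimator satisfies*
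$$\sup_\gamma\overline R(\gamma)I(\gamma)+160\eta^{-2}\sup_\gamma\overline R(\gamma)\ge1.$$

*Proof.* Project the estimator onto $[1,1+\eta]$. This does not increase the loss, and it makes the truncation inactive. Put $g(\gamma):=2\eta^{-1}\sin^2(\pi(\gamma-1)/\eta)$. Integration by parts and the Cauchy–Schwarz inequality give
$$1=\int\mathbf E_\gamma\Big[\Big(\frac{\widehat\gamma}\gamma-1\Big)\Big(\sigma_\gamma+\frac{\gamma g'}g\Big)\Big]g\,d\gamma\le\Big\{\int\overline R\Big(I+\frac{\gamma^2g'^2}{g^2}\Big)g\,d\gamma\Big\}^{1/2}.$$
Finally, $\int\gamma^2g'^2/g\,d\gamma\le16\pi^2\eta^{-2}$. ∎

**Proposition 4.4.** *Fix $\varrho\in(0,1)$, $\eta\in(0,1/10]$ and $K_0\ge1$. Let $v_j=v_0\varrho^j$ with $0<v_0\le1$, and let $0<a_0<\dots<a_J$. Let $\zeta_1,\dots,\zeta_J$ be independent, with $\zeta_j$ uniform on $(a_{j-1},a_j)$. Set $q=\zeta_j$ on $(v_j,v_{j-1}]$. Elsewhere let $q$ be fixed and nonincreasing, with $q(v_J)=a_J$ and $q\le a_0$ on $(v_0,1)$. Assume that, for all $\gamma_1\in[1,1+\eta]$:*

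*(a) $kv_je^{-a_j/\gamma_1}\ge\max\{k^{1/3},2/(a_j-a_{j-1})\}$ for $1\le j\le J$;*

*(b) $M\le m\le K_0M$ for all $\zeta$, and $\operatorname{Var}_\zeta m\le K_0M$.*

*There are $\theta>0$ and $J_0$, depending only on $\varrho,\eta,K_0$, such that if $J_0\le J\le M$, then every function of $(\mathcal K,\mathcal U)$ has $R\ge1/m+\theta J/m^2$ for some $(\gamma_1,\zeta)$. Proposition 4.2 applies with $v_*=v_J$.*

*Proof.* The uncensored values cut $(a_{j-1},a_j)$ into intervals. Let $\Gamma_j$ be the one containing $\zeta_j$. Let $\mathcal G$ consist of all the triples $(U_i,\delta_i,\delta_ix_i)$ and all the $\Gamma_j$. It determines $(\mathcal K,\mathcal U)$.

The joint density of $(\mathcal G,\zeta)$ is proportional to $\gamma_1^{-D}\exp(-\sum_iz_i/\gamma_1)$, on a set not depending on $\gamma_1$. Its score is $-N$. Put $\overline m:=\mathbf E_\zeta m$. By the usual missing-information identity, the information in $\mathcal G$ is
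$$I=\mathbf E\big[(\mathbf E[N\mid\mathcal G])^2\big]=\overline m-\mathbf E\operatorname{Var}(N\mid\mathcal G).$$

Let $n_j$ be the number of censored observations with labels in $(v_j,v_{j-1}]$. Given $\mathcal G$, the $\zeta_j$ are independent, with densities proportional to $e^{-n_j\zeta/\gamma_1}$ on $\Gamma_j$. Thus
$$\operatorname{Var}(N\mid\mathcal G)=\sum_j\operatorname{Var}(n_j\zeta_j/\gamma_1\mid\mathcal G).$$
The $j$-th term is the variance of a standard exponential rv conditioned on an interval of length $n_j|\Gamma_j|/\gamma_1$. We show that this length is bounded below with probability bounded below.

Condition on $\zeta$, and suppose that $\zeta_j$ lies in the upper half of $(a_{j-1},a_j)$, which has probability $1/2$. Put $\nu:=kv_{j-1}e^{-\zeta_j/\gamma_1}$. By (a), $\nu\ge k^{1/3}$ and $(\zeta_j-1/\nu,\zeta_j)\subset(a_{j-1},a_j)$.

The expected number of uncensored values in this subinterval is $\nu(e^{1/(\nu\gamma_1)}-1)\le2$. So it contains none with probability at least $(1-2/k)^k\ge e^{-3}$; here $k\ge J_0$ is large. Also, $n_j$ is binomial with mean $(1-\varrho)\nu$, and it exceeds half its mean with probability tending to one. When both events occur, $n_j|\Gamma_j|/\gamma_1\ge(1-\varrho)/3$. Hence
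$$I\le\overline m-\theta_2J$$
for some $\theta_2=\theta_2(\varrho)\in(0,1)$.

Put $\theta:=\theta_2/(2K_0^2)$, and suppose that $R<1/m+\theta J/m^2$ for all $(\gamma_1,\zeta)$. The risk averaged over $\zeta$ then satisfies $\overline R\le\mathbf E_\zeta[1/m]+\theta J/M^2\le2/M$. By (b),
$$\overline m\,\mathbf E_\zeta\frac1m=1+\mathbf E_\zeta\frac{(m-\overline m)^2}{m\overline m}\le1+\frac{K_0}M.$$
Therefore
$$\overline RI\le1+\frac{K_0}M-\frac{\theta_2J}{K_0M}+\frac{\theta K_0J}M=1+\frac{K_0}M-\frac{\theta_2J}{2K_0M}.$$
This contradicts Proposition 4.3 once $\theta_2J/(2K_0)>K_0+320\eta^{-2}$. ∎

**Proposition 4.5.** *Let $\gamma_1\in[1,2]$, $0<w\le1$ and $B\le r\le\frac14\log_2k$. Let $I_1,\dots,I_r$ be consecutive right-closed cells, starting at zero, with $|I_s|=w2^s/k$. Let the depths $d_s\in\{0,\dots,B\}$ satisfy $d_{s+1}\ge d_s-1$. Define a censoring law by $\mathbf P(c_1\ge x)=2^{-s-d_s}$ on $I_s$, and $\mathbf P(c_1\ge x)=0$ beyond $I_r$.*

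*In the associated Poisson experiment, one observes independent Poisson counts $\Pi_s$ with means $\mu_s:=w2^{-d_s}/\gamma_1$, together with $d_s$ for each occupied cell, that is, each $s$ with $\Pi_s>0$.*

*A randomization of these data, not depending on $(\gamma_1,d)$, reproduces the law of $(\mathcal K,\mathcal U)$ within $O(k^{-1/4})$ in total variation. With $\mu:=\sum_s\mu_s$, we have $\mu/2\le m\le\mu$ for large $k$. Proposition 4.2 applies with $v_*=k^{-1/2}$.*

*Proof.* The cells have total length $b\le2k^{-3/4}$. Observation $i$ is uncensored exactly when $(x_i,U_i)$ lies in
$$\mathcal R:=\bigcup_sI_s\times(0,2^{-s-d_s}].$$
On $\mathcal R$, the density of $(x_i,U_i)$ lies between $e^{-b}/\gamma_1$ and $1/\gamma_1$. This gives the bounds on $m$, and also $m/k\le b$.

By the usual binomial–Poisson coupling, the points in $\mathcal R$ are within $O(kb^2)$ in total variation of a Poisson process of intensity $k/\gamma_1$. Given these points, the censored labels are independent with density
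$$e^{-q(v)/\gamma_1}/(1-m/k)=1+O(b).$$
Squared Hellinger distance is subadditive over products. So these labels are within $O(\sqrt{kb^2})=O(k^{-1/4})$ of independent uniform labels.

The randomization is as follows. Place $\Pi_s$ uniform points in the rectangle of each occupied cell, and draw $(k-\sum_s\Pi_s)_+$ uniform censored labels. The rank of an uncensored value $x\in I_s$ is the number of uncensored values at least $x$, plus the number of censored labels at most $2^{-s-d_s}$. This uses the depths of the occupied cells only.

Finally, $2^{-r-B}\ge k^{-1/2}$, so every $q$ in the family equals $b$ on $(0,k^{-1/2}]$. ∎

## References

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* 202, 31–56.

Beretta, L. and Tětek, J. (2021). Better sum estimation via weighted sampling. arXiv:2110.14948.

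Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Einmahl, J. H. J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Guesmia, N. E., Necir, A. and Meraghni, D. (2025). Nelson-Aalen kernel estimator to the tail index of right censored Pareto-type data. arXiv:2505.09152.

Guyot, P., Ades, A. E., Ouwens, M. J. N. M. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan-Meier survival curves. *BMC Med. Res. Methodol.* 12, 9.

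Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. *Sankhya A*.

Motwani, R., Panigrahy, R. and Xu, Y. (2007). Estimating sum by weighted sampling. *Proceedings of ICALP 2007*.

Necir, A., Guesmia, N. E. and Meraghni, D. (2025). Weighted estimation of the tail index under right censorship: a unified approach based on Kaplan-Meier and Nelson-Aalen integrals. arXiv:2508.09289.

Necir, A., Guesmia, N. E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* 17, 337–358.
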